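\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wb}{\mathbf w}\newcommand{\xb}{\mathbf x}\newcommand{\eb}{\mathbf e}
\newcommand{\gb}{\mathbf g}\newcommand{\rb}{\mathbf r}\newcommand{\owb}{\overline{\wb}}
\newcommand{\Ab}{\mathbf A}\newcommand{\Db}{\mathbf D}\newcommand{\Fb}{\mathbf F}
\newcommand{\Gb}{\mathbf G}\newcommand{\Hb}{\mathbf H}\newcommand{\Ib}{\mathbf I}
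\newcommand{\Kb}{\mathbf K}\newcommand{\Pb}{\mathbf P}\newcommand{\Ub}{\mathbf U}
\newcommand{\Xb}{\mathbf X}\newcommand{\Yb}{\mathbf Y}\newcommand{\Zb}{\mathbf Z}
\newcommand{\kb}{\mathbf k}\newcommand{\hF}{\widehat{\Fb}}
\newcommand{\bmeta}{\boldsymbol\eta}\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}\newcommand{\cX}{\mathcal X}
\newcommand{\la}{\langle}\newcommand{\ra}{\rangle}

\title{\huge Exponential Moving Averages Are Universal:\\ The Memory Cost of Optimal Averaging\\ for SGD in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

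\begin{document}
\maketitle

\begin{abstract}
Existing theory compares the exponential moving average (EMA) of SGD iterates with a few other averaging schemes. We compare it with all of them. For constant-stepsize SGD in linear regression with bounded signal-to-noise ratio, we give a fixed bank of $\cO(\log^2T)$ EMAs with the following property. At every time $N\le T$, some linear combination of the bank has risk within a factor $1+1/T$ of the best deterministic weighting of all $N$ iterates. The competing weights may be negative, may be matrices, and may be tuned to the data distribution, the horizon and the test covariance. The bank, whose rates lie on both sides of one, depends on none of these and not on the dimension. We also prove that $\Omega(\log^2T)$ stored averages of any form are necessary for this accuracy, and that any constant number of them loses a polynomial factor. For scalar weights and Gaussian features, a small held-out set suffices to learn the combination. The main step is a regularity theorem for optimal weights under the nonstationary multiplicative noise of SGD.
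\end{abstract}

\section{Introduction}

Averaging the iterates of SGD \citep{ruppert,polyak} is one of the cheapest ways to improve a trained model, and in deep learning it usually takes the form of an exponential moving average (EMA). To explain this practice, \citet{ligu} derived instance-dependent risk bounds for EMA in linear regression. They compared it with the last iterate, uniform averaging and tail averaging, and placed all four in a general class of averaging schemes.

Such comparisons leave open whether there is anything special about exponential weights. A run of $N$ steps admits an $N$-dimensional family of averages. The best one depends on the spectrum, the initialization, the noise and the horizon, which are typically unknown during training. Storing the whole trajectory is too expensive. A practical compromise is to store a few averages and combine them afterwards \citep{karras}. This raises the question that we study:
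\begin{center}
\emph{Which averages of an SGD run must be stored, and how many,\\ to compete with the best averaging scheme for every problem instance?}
\end{center}
We show that EMAs suffice, and that at inverse-polynomial accuracy they use the smallest possible number of buffers up to a constant factor. Table~\ref{tab} gives an overview. Our contributions are the following.

\begin{table}[ht]
\centering\small
\caption{Worst-case ratio between the risk of an averaging method and that of the best weights, over instances with bounded signal-to-noise ratio. Here $N\le T$ is the number of iterations.}\label{tab}
\begin{tabular}{lccl}
\toprule
Method & Stored vectors & Ratio & Reference\\
\midrule
Nonnegative weights tuned to the instance & $1$ & $\Omega(N)$ & Section~\ref{sec:compare}\\
Any $m$ fixed averages, best combination & $m$ & $\ge N^{1/(20m)}/200$ & Theorem~\ref{thm:lower}\\
Any fixed averages, best combination & $o(\log^2N)$ & $\ge1+N^{-o(1)}$ & Theorem~\ref{thm:lower}\\
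EMA bank, best combination & $\cO(\log^2T)$ & $\le1+1/T$ & Theorem~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

\begin{itemize}
\item We prove that one explicit bank of EMAs is optimal up to a factor $1+\epsilon$, for every spectrum, dimension and horizon. The result holds under a standard fourth-moment condition. It covers scalar, layer-wise, coordinate-wise and full matrix weights, and every quadratic test loss.
\item We prove lower bounds for arbitrary linear buffers. They show that the number of buffers needed for accuracy $\epsilon=N^{-\Theta(1)}$ is $\Theta(\log^2N)$. They also show that our dependence on the signal-to-noise ratio is optimal up to logarithmic factors.
\item Technically, we show that nearly optimal weights are superpositions of damped exponentials anchored at the two ends of the run. The noise covariance of SGD changes over time, so we have no closed form for these weights. We obtain the representation from a functional equation for their generating function.
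\end{itemize}

\paragraph{Notations.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\la\cdot,\cdot\ra$ for the corresponding (Hermitian) inner product, and $\|\cdot\|_{\rm op}$ for the operator norm. For $\Gb\succeq0$, let $\|\xb\|_\Gb^2=\xb^\top\Gb\xb$. Constants denoted by $C$, and those hidden in $\cO,\Omega,\Theta$, are absolute unless stated otherwise.

\section{Related Work}

\paragraph{Averaged SGD in linear regression.} The operator approach to constant-stepsize SGD was developed by \citet{defossez} and \citet{jain}. \citet{zou} used it to obtain dimension-free bounds for uniform and tail averaging, and \citet{ligu} extended these bounds to EMA. \citet{zhao} recently obtained matching bounds for tail averaging under a spectral condition, and \citet{meterez} studied horizon-free schedules with averaging. These works analyze prescribed weights. \citet{shen} optimize over convex weights in the minimax sense under additive noise, and give an example in which convex mixtures of ordinary EMAs are suboptimal. Our guarantee holds for each instance, and uses signed combinations and rates above one.

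\paragraph{Combining stored averages.} The closest practical work is the post-hoc EMA of \citet{karras}, which synthesizes a chosen averaging profile from snapshots of two running averages. \citet{liu} search for linear combinations of checkpoints. Negative weights also appear in extrapolation \citep{scieur} and in bias-corrected EMA \citep{block}. Weights that decrease geometrically in time, which we call EMAs with rate above one, were related to ridge regression by \citet{neu}. \citet{leroux} approximates tail averaging with a few buffers. To our knowledge, no earlier work determines how many buffers are needed to compete with all weights on every instance.

\paragraph{Optimal filters and sums of exponentials.} For stationary noise with a rational spectrum, optimal finite-window filters are sums of exponentials with endpoint corrections \citep{zadeh}. Proposition~\ref{prop:exact} is a version of this classical fact. Approximating a given completely monotone kernel by few exponentials is also classical \citep{beylkin}, and underlies the low-memory methods of \citet{dvijotham} and \citet{yarotsky}. Our last approximation step and our width estimate use standard tools from this area \citep{walsh,beckermann}. The new difficulty is that our kernel is not given. It minimizes an instance-dependent, nonstationary risk, and its regularity has to be proved.

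\section{Preliminaries}

\subsection{Linear Regression and SGD with Averaging}

Let $L(\wb)=\frac12\EE(y-\la\wb,\xb\ra)^2$ on $\RR^d$, with minimizer $\wb_*$. No bound below depends on $d$. From a deterministic $\wb_0$ and i.i.d.\ samples $(\xb_t,y_t)$, SGD computes
\[
\wb_t=\wb_{t-1}+\delta(y_t-\la\wb_{t-1},\xb_t\ra)\xb_t .
\]

\paragraph{Averaging schemes.} A \emph{weight class} is a linear subspace $\cW\subseteq\RR^{d\times d}$. The multiples of $\Ib$ give scalar weights, the blockwise multiples of $\Ib$ give layer-wise weights, and the diagonal matrices give coordinate-wise weights. For deterministic $\Pb=(\Pb_1,\dots,\Pb_N)\in\cW^N$ and a test covariance $\Gb\succeq0$, define
\[
\owb_N(\Pb)=\wb_0+\sum_{t=1}^N\Pb_t(\wb_t-\wb_0),\qquad
R_N(\Pb)=\tfrac12\EE\|\owb_N(\Pb)-\wb_*\|_\Gb^2,\qquad
R_N^*=\min_{\Pb\in\cW^N}R_N(\Pb).
\]
When $\Gb=\EE[\xb\xb^\top]$, the quantity $R_N$ is the usual excess risk. The schemes of \citet{ligu} are convex combinations of the iterates, so they are special cases of scalar weights.

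\paragraph{The EMA bank.} The normalized EMA with rate $\alpha>0$ is
\[
\owb_N^\alpha=\frac{\sum_{t=0}^N\alpha^{N-t}\wb_t}{\sum_{t=0}^N\alpha^{t}},\qquad\text{updated by}\qquad
\owb_N^\alpha=\owb_{N-1}^\alpha+\frac{\wb_N-\owb_{N-1}^\alpha}{\sum_{t=0}^N\alpha^t}.
\]
It needs one buffer and no knowledge of the horizon. For $\alpha<1$, the vector $\owb_N^\alpha-\wb_0$ is a scalar multiple of the displacement of the ordinary EMA. The rate $\alpha=1$ gives uniform averaging, and $\alpha>1$ favors early iterates. For integers $T\ge2$ and $n\ge1$, we use the rates
\[
\cA(T,n)=\big\{\exp(\pm4\cdot2^{-k/n}):1\le k\le n\lceil\log_2T\rceil\big\}.
\]
There are $2n\lceil\log_2T\rceil$ of them. Let $R_N^{\rm bank}$ be the smallest risk among the estimators
\begin{equation}\label{eq:comb}
\wb_0+\sum_{\alpha\in\cA(T,n)}\mathbf C_\alpha(\owb_N^\alpha-\wb_0),\qquad\mathbf C_\alpha\in\cW\text{ deterministic}.
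\end{equation}

\subsection{Assumptions}

We use the moment conditions of \citet{zou} and \citet{ligu}, with well-specified noise.

\begin{assumption}[Moments]\label{as:mom}
The covariance $\Hb=\EE[\xb\xb^\top]$ is positive definite, and we choose coordinates in which $\Hb=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. There is $\psi\ge1$ such that $\EE[\xb\xb^\top\Zb\xb\xb^\top]\preceq\psi\tr(\Hb\Zb)\Hb$ for all $\Zb\succeq0$.
\end{assumption}

\begin{assumption}[Label noise]\label{as:noise}
The noise $\xi=y-\la\wb_*,\xb\ra$ satisfies $\EE[\xi|\xb]=0$ and $\EE[\xi^2|\xb]=\sigma^2>0$.
\end{assumption}

\begin{assumption}[Learning rate]\label{as:step}
The learning rate satisfies $0<\delta\le1/(4\psi\tr(\Hb))$.
\end{assumption}

Gaussian features satisfy Assumption~\ref{as:mom} with $\psi=3$. We use two signal-to-noise ratios:
\[
\chi=2+\frac{2\psi\|\wb_0-\wb_*\|_\Hb^2}{\sigma^2},\qquad
\Gamma=2+\frac{2\psi\tr(\Hb)\|\wb_0-\wb_*\|^2}{\sigma^2}.
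\]
They satisfy $2\le\chi\le\Gamma$. By bounded signal-to-noise ratio we mean $\Gamma=\cO(1)$.

\section{Main Results}

\subsection{Upper and Lower Bounds on the Number of Buffers}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that Assumptions~\ref{as:mom}--\ref{as:step} hold, that $\epsilon\in(0,1]$, and that
\[
n\ge C\big(\log T+\sqrt\chi\,\log(\chi/\epsilon)\log\Gamma\big).
\]
Then for every $N\le T$, every weight class $\cW$ and every test covariance $\Gb\succeq0$, the bank $\cA(T,n)$ satisfies
\[
R_N^{\rm bank}\le(1+\epsilon)R_N^*.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. With bounded signal-to-noise ratio, the bank has $\cO(\log T\log(T/\epsilon))$ members. The guarantee has no additive error and no condition on the spectrum.

For the lower bound we allow arbitrary stored averages with scalar weights. An \emph{$m$-buffer scheme} is a subspace $V\subseteq\RR^N$ of dimension at most $m$, and $R_N^V$ is the smallest risk among weight vectors in $V$. Any linear recursion on $m$ vector registers with deterministic scalar coefficients defines such a subspace. The subspace may depend on $N$ and $\delta$, and the final combination may depend on the whole instance.

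\begin{theorem}[Lower bound]\label{thm:lower}
Let $N$ exceed an absolute constant, and let $V$ be an $m$-buffer scheme with $m\ge1$. All instances below satisfy Assumptions~\ref{as:mom}--\ref{as:step}.
\begin{enumerate}
\item[(a)] Let $\delta=N^{-0.4}$. Over Gaussian instances with $\Gb=\Hb$ and $\Gamma\le14$,
\[
\sup\frac{R_N^V}{R_N^*}\ge\max\Big\{\frac{N^{1/(20m)}}{200},\ \ 1+\frac18e^{-400m/\log N}-CN^{-0.1}\Big\}.
\]
\item[(b)] Let $\delta=1/N$ and $1\le S\le\sqrt N$. There is a family of three-dimensional instances with $\chi,\Gamma=\Theta(S^2)$ and a rank-one $\Gb$ such that $R_N^V\le2R_N^*$ on the whole family implies $m=\Omega(S)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (b) shows that the factor $\sqrt\chi$ in Theorem~\ref{thm:upper} cannot be removed. Part (a) and Theorem~\ref{thm:upper} together give the following.

\begin{corollary}\label{cor:tight}
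Fix $c>0$. The smallest number of buffers that guarantees $R_N^V\le(1+N^{-c})R_N^*$ on all instances satisfying Assumptions~\ref{as:mom}--\ref{as:step} with $\Gamma\le14$ is $\Theta(\log^2N)$, with constants depending on $c$. An EMA bank attains this order at all horizons up to $N$ simultaneously.
\end{corollary}

\subsection{Discussion of Exponential Weights}

Theorem~\ref{thm:upper} does not say that the bank reconstructs every average. It cannot, since it spans only a small subspace of $\RR^N$. The theorem says that the averages it misses are never needed. The reason is easiest to see when the gradient noise is stationary.

\begin{proposition}\label{prop:exact}
Replace the noise of the stochastic gradient by i.i.d.\ centered vectors with covariance $\sigma^2\Hb$. Take scalar weights and $\Gb=\Hb$, and let $\Hb$ have $d'$ distinct eigenvalues. Then there are $\alpha_1,\dots,\alpha_{d'-1}\in(0,1)$, depending only on $\Hb$ and $\delta$, such that for all $N$, $\wb_0$ and $\sigma$, the optimal average is an affine combination of $\wb_0$, $\wb_N$ and the EMAs with rates $1,\alpha_1^{\pm1},\dots,\alpha_{d'-1}^{\pm1}$.
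\end{proposition}

The proof is in Appendix~\ref{app:rest}. The last iterate, the uniform average and EMAs on both sides of one thus arise as the components of a single optimal solution. In the proposition, the rates depend on the spectrum, their number grows with the dimension, and the noise is idealized. Theorem~\ref{thm:upper} removes all three restrictions.

\subsection{Learning the Combination}

The best coefficients depend on the instance, but there are few of them, so they are cheap to estimate.

\begin{corollary}\label{cor:learn}
In the setting of Theorem~\ref{thm:upper}, take centered Gaussian features, scalar weights and $\Gb=\Hb$, and let $m=|\cA(T,n)|$. Let $\widehat\wb$ minimize the squared error on $N'\ge m+2$ fresh samples over all vectors of the form \eqref{eq:comb}. Then
\[
\EE[L(\widehat\wb)]-L(\wb_*)\le(1+\epsilon)\Big(1+\frac m{N'-m-1}\Big)R_N^*+\frac{\sigma^2m}{2(N'-m-1)}.
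\]
Moreover, $R_N^*\ge\sigma^2k_N/(4N)$, where $k_N=\#\{i:\lambda_i(\wb_0-\wb_*)_i^2\ge\sigma^2/N\}$.
\end{corollary}

The proof is in Appendix~\ref{app:rest}. The procedure makes one pass over the data and stores $\cO(md+m^2)$ numbers. Suppose that $\min\{k_N,N\}/m\to\infty$ and $\epsilon\to0$. Then some $N'=o(N)$ gives risk $(1+o(1))R_N^*$. For example, take $\lambda_i=i^{-a}$ and $\lambda_i(\wb_0-\wb_*)_i^2=i^{-b}$ with fixed $a,b>1$ and $\sigma$, and let $N\le d\le N^{\cO(1)}$ and $T=N$. Then $k_N$ has order $N^{1/b}$ and $m$ is polylogarithmic in $N$. Thus the procedure attains the risk of the best weights, including its leading constant.

\section{Comparing the EMA Bank with Other Averaging Schemes}\label{sec:compare}

\paragraph{Comparison with nonnegative weights.} By Theorem~\ref{thm:upper}, the bank is within a factor $1+\epsilon$ of the best tuned EMA, the best tail average, and every other scheme in the class of \citet{ligu}. It can be much better than all of them. Take $d=1$, a standard Gaussian feature, $\sigma=|w_0-w_*|=1$ and $\delta=1/N$. Every convex combination of the iterates has mean error at least $(1-1/N)^N\ge1/4$. The estimator $w_0+(w_N-w_0)/(1-(1-1/N)^N)$ is unbiased and has risk $\cO(1/N)$ by Lemma~\ref{lem:risk}. This is the bias-correction effect studied by \citet{block}.

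\paragraph{Comparison with checkpoints and snapshots.} Storing $m$ checkpoints, or $m$ snapshots of running averages, is an $m$-buffer scheme. By Theorem~\ref{thm:lower}, any such choice with $m=o(\log N)$ loses an unbounded factor on some Gaussian instance.

\paragraph{Comparison with layer-wise and test-specific weights.} \citet{karras} observed that different weight tensors can prefer different EMA lengths. The bank does not depend on $\cW$ or $\Gb$, so the partition into layers and the test distribution can both be chosen after training. Taking $\Gb=\xb\xb^\top$ gives the guarantee for prediction at any single test point $\xb$.

\section{Extension to Mini-Batch SGD}

\begin{theorem}\label{thm:batch}
Suppose that each step averages the gradients of $B$ independent samples. Then Theorem~\ref{thm:upper} holds with $\log T$ replaced by $\log(TB)$ in the condition on $n$.
\end{theorem}

The proof is in Appendix~\ref{app:rest}. In particular, with bounded signal-to-noise ratio and $\epsilon=1/T$, a single bank of size $\cO(\log^2T)$ serves all batch sizes $B\le T^{\cO(1)}$ and all admissible learning rates.

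\section{Overview of Proof Techniques}

The risk is a quadratic function of the filters $\Kb_s$ that carry the gradient noise at step $s$ to the output. This is a matrix version of the reformulation in \citet{ligu}. We approach its minimizer by a sequence of problems with stationary noise, in which the true noise covariance enters as a correction. Chebyshev extrapolation of $J=\cO(\sqrt\chi\log(\chi/\epsilon))$ terms of this sequence is nearly optimal.

The generating functions $\kb_j(z)=\sum_s\Kb_s^{(j)}z^{s-1}$ of these terms satisfy
\[
\kb_{j+1}=\cN_z\,\cU\kb_j+\boldsymbol\Phi_j+z^N\boldsymbol\Psi_j .
\]
Here $\boldsymbol\Phi_j$ and $\boldsymbol\Psi_j$ come from the two ends of the run. The operator $\cN_z$ is an orthogonal projection when $|z|=1$. Because the eigenvalues of $\Ib-\delta\Hb$ are real and positive, it extends to $\CC\setminus[0,\infty)$ with a bound that is independent of $\Hb$, $\Gb$ and $\cW$. The operator $\cU$ represents the changing noise covariance. That covariance is a sum of decaying real exponentials in time, so $\cU$ only moves $z$ along its ray toward the origin.

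These two facts give a decomposition $\kb_j=\Fb_j+z^N\hF_j$ in which both parts are controlled off the unit circle. A direct estimate would lose a power of $N$ at each step. We show that this loss occurs only once, and that each step costs just a factor $\cO(\Gamma)$. Deforming the contour in Cauchy's formula then expresses the filters through damped exponentials. Rational interpolation replaces these by the fixed rates of the bank.

For the lower bound, we add many slow eigendirections that carry no signal. They turn the variance into a Euclidean norm, and the choice of weights into an interpolation problem with Cauchy kernels.

\section{Conclusion}

For constant-stepsize SGD in linear regression with bounded signal-to-noise ratio, polylogarithmically many EMAs match every deterministic linear averaging rule. At inverse-polynomial accuracy, no other choice of linear buffers improves the order of this number.

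Some questions remain open. For constant $\epsilon$, our bounds leave a gap between $\log N$ and $\log^2N$. The benchmark does not include weights chosen from the realized trajectory, and the assumptions exclude noiseless labels. Finally, the analysis is in exact arithmetic, and its absolute constants are large and have not been optimized.

\appendix

\section{Additional Notations}

Let $\bmeta_t=\wb_t-\wb_*$, $\Db_t=\EE[\bmeta_t\bmeta_t^\top]$ and $\Ab=\Ib-\delta\Hb=\mathrm{diag}(a_i)$, so that $a_i\in[3/4,1)$. Then
\[
\bmeta_t=\Ab\bmeta_{t-1}+\delta\bzeta_t,\qquad\bzeta_t=(\Hb-\xb_t\xb_t^\top)\bmeta_{t-1}+\xi_t\xb_t,
\]
and the $\bzeta_t$ are martingale differences. On symmetric matrices, define
\[
\cB\Zb=\EE[(\Ib-\delta\xb\xb^\top)\Zb(\Ib-\delta\xb\xb^\top)],\qquad
\cV\Zb=\Hb^{-1/2}\EE[(\xb\xb^\top-\Hb)\Zb(\xb\xb^\top-\Hb)]\Hb^{-1/2}.
\]
Assumption~\ref{as:noise} gives
\begin{equation}\label{eq:cov}
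\Db_{t+1}=\cB\Db_t+\delta^2\sigma^2\Hb,\qquad
\Hb^{-1/2}\EE[\bzeta_{t+1}\bzeta_{t+1}^\top]\Hb^{-1/2}=\sigma^2\Ib+\cV\Db_t.
\end{equation}
For $\Zb\succeq0$, Assumption~\ref{as:mom} gives $0\preceq\cV\Zb\preceq\psi\tr(\Hb\Zb)\Ib$. For symmetric $\Zb$, we have $-|\Zb|\preceq\Zb\preceq|\Zb|$ and $\tr(\Hb|\Zb|)^2\le\tr(\Hb)\tr(\Hb\Zb^2)$. Therefore
\begin{equation}\label{eq:mom}
\|\cV\Zb\|_{\rm op}\le\psi\sqrt{\tr(\Hb)\tr(\Hb\Zb^2)},\qquad
\EE(\xb^\top\Zb\xb)^2\le\psi\tr(\Hb)\tr(\Hb\Zb^2).
\end{equation}

We normalize the problem by setting $v=\chi\sigma^2$ and
\[
\gb=\Gb^{1/2}\bmeta_0,\qquad\eb=\Hb^{1/2}\bmeta_0/\sqrt v,\qquad\Ub_t=\Ib-(\sigma^2\Ib+\cV\Db_t)/v.
\]
Note that $\|\eb\|\le1$. We represent the weights by $\Xb_t=\delta\sqrt v\,\Gb^{1/2}\Pb_t\Hb^{1/2}$, which ranges over the subspace $\cX=\Gb^{1/2}\cW\Hb^{1/2}$. Let $\cP$ be the orthogonal projection onto $\cX$, extended complex-linearly. For $\Xb\in\cX^N$, define the filters and a Hilbert norm by
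\[
\Kb_s=\sum_{t=s}^N\Xb_t\Ab^{t-s}\quad(1\le s\le N+1),\qquad
\|\Xb\|_0^2=\Big\|\sum_s\Kb_s\eb\Big\|^2+\sum_s\|\Kb_s\|^2 .
\]
Thus $\Kb_{N+1}=0$ and $\Xb_t=\Kb_t-\Kb_{t+1}\Ab$. A superscript on $\Xb$ carries over to its filters.

\section{Proof of Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use four lemmas, which are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:risk}
The risk satisfies
\[
2R_N(\Pb)=Q(\Xb):=\Big\|\gb-\sum_{s=1}^N\Kb_s\eb\Big\|^2+\sum_{s=1}^N\la\Kb_s(\Ib-\Ub_{s-1}),\Kb_s\ra .
\]
Moreover, for all $t$,
\[
\sigma^2\Ib\preceq\sigma^2\Ib+\cV\Db_t\preceq\frac{\sigma^2+\psi\|\bmeta_0\|_\Hb^2}{1-\psi\delta\tr(\Hb)}\Ib,
\qquad\text{and hence}\qquad0\preceq\Ub_t\preceq(1-1/\chi)\Ib.
\]
\end{lemma}

It follows that $Q$ has a unique minimizer $\Xb^*\in\cX^N$. With $Q^*=Q(\Xb^*)=2R_N^*$, we have
\begin{equation}\label{eq:gap}
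Q(\Xb)-Q^*\le\|\Xb-\Xb^*\|_0^2,\qquad\sum_s\|\Kb_s^*\|^2\le\chi Q^*.
\end{equation}

\begin{lemma}\label{lem:noise}
There are finitely many numbers $0=b_0<b_1<\dots\le1$ and matrices $\Ub^{(k)}$ such that $\Ub_t=\sum_ke^{-b_kt}\Ub^{(k)}$ for all $t\ge0$, and $\|\sum_{k\le l}\Ub^{(k)}\|_{\rm op}\le\Gamma$ for all $l$.
\end{lemma}

For the next two lemmas, set
\[
J=1+\lceil\sqrt\chi\log(4\chi/\epsilon)\rceil,\qquad\rho=64J/N,\qquad
\cC=\{(|\theta|-\rho)_++i\theta:|\theta|\le\pi\},
\]
and assume $\rho<1$.

\begin{lemma}[Regularity of nearly optimal weights]\label{lem:reg}
There is $\Xb^\sharp\in\cX^N$ with $\|\Xb^\sharp-\Xb^*\|_0\le\sqrt{\epsilon Q^*}/2$ such that
\begin{equation}\label{eq:rep}
\Kb_s^\sharp=\int_\cC e^{-(s-1)\omega}\,d\nu_1(\omega)+\int_\cC e^{-(N+1-s)\omega}\,d\nu_2(\omega),\qquad1\le s\le N+1.
\end{equation}
Here $\nu_1,\nu_2$ are complex matrix-valued measures whose total variations sum to at most $(C\Gamma^2)^JN^2\sqrt{Q^*}$.
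\end{lemma}

\begin{lemma}\label{lem:interp}
Let $\gamma_k=4\cdot2^{-k/n}$ for $1\le k\le n\lceil\log_2T\rceil$. There are bounded measurable functions $c_k$ on $\cC$ such that, for all $\omega\in\cC$ and $t=0,\dots,N$,
\[
\Big|e^{-t\omega}-\sum_kc_k(\omega)e^{-t\gamma_k}\Big|\le Ne^{64J}(2/3)^n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The estimators \eqref{eq:comb} correspond exactly to the sequences
\begin{equation}\label{eq:form}
\Xb_t=\sum_{\alpha\in\cA(T,n)}\alpha^{N-t}\Zb_\alpha,\qquad\Zb_\alpha\in\cX.
\end{equation}
If $N\le64J$, the bank has at least $N$ distinct rates. By the Vandermonde determinant, every element of $\cX^N$ then has this form. So assume $\rho<1$.

Substituting Lemma~\ref{lem:interp} into \eqref{eq:rep} gives matrices $\Yb_s=\sum_\alpha\alpha^{N-s}\Zb'_\alpha$, with complex $\Zb'_\alpha$, such that
\[
\max_{s\le N+1}\|\Yb_s-\Kb_s^\sharp\|\le\varepsilon_0:=(C\Gamma^2)^Je^{64J}N^3(2/3)^n\sqrt{Q^*}.
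\]
Define $\Xb_t=\cP\operatorname{Re}(\Yb_t-\Yb_{t+1}\Ab)$. This sequence has the form \eqref{eq:form}, and $\|\Xb_t-\Xb_t^\sharp\|\le2\varepsilon_0$. Each filter of $\Xb-\Xb^\sharp$ thus has norm at most $2N\varepsilon_0$, which gives $\|\Xb-\Xb^\sharp\|_0\le3N^2\varepsilon_0$. The condition on $n$ makes this at most $\sqrt{\epsilon Q^*}/2$. Hence $\|\Xb-\Xb^*\|_0^2\le\epsilon Q^*$, and \eqref{eq:gap} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For scalar weights $p$, let $K_s(a)=\sum_{t\ge s}p_ta^{t-s}$ and $\kappa_i=\delta\lambda_i$. Let $v_{s,i}$ be the $i$-th diagonal entry of $\sigma^2\Ib+\cV\Db_{s-1}$. By Lemma~\ref{lem:risk},
\begin{equation}\label{eq:coord}
\lambda_i\EE(\owb_N-\wb_*)_i^2=\lambda_i\eta_{0,i}^2\Big(1-\kappa_i\sum_sK_s(a_i)\Big)^2+\kappa_i^2\sum_sv_{s,i}K_s(a_i)^2.
\end{equation}
Throughout this subsection, $\sigma=1$.

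\paragraph{The instances for part (a).} Let $d_0=\lceil N^{0.7}\rceil$. Each instance has $d_0$ directions with eigenvalue $1/d_0$ and no initial error. It also has $\ell\le1+\log N$ signal directions with $\kappa_i\in[N^{-0.9},N^{-0.8}]$, and it satisfies $\|\bmeta_0\|\le1$. Then $\tr(\Hb)\le2$ and $\Gamma\le14$, and Lemma~\ref{lem:risk} gives $v_{s,i}=1+\cO(N^{-0.4})$.

We use the coordinates $q_s=\sum_{t\ge s}p_t$ and regard $V$ as a subspace of vectors $q$. For $a=1-\kappa$, summation by parts gives
\[
K_s(a)=q_s-\kappa\sum_{t>s}a^{t-s-1}q_t,\qquad
\kappa\sum_sK_s(a)=\la q,\varphi_\kappa\ra,\quad\text{where }\varphi_\kappa=(\kappa a^{s-1})_{s\le N}.
\]
In particular, $\|K(a)-q\|\le\min\{1,N\kappa\}\|q\|$. Let $\tau^2=\delta^2/d_0\in[N^{-1.5}/2,N^{-1.5}]$. The directions without signal have $N\kappa\le N^{-0.1}$, and each signal direction has $\kappa_i^2\le2N^{-0.1}\tau^2$. Summing \eqref{eq:coord} therefore yields, uniformly in $q$,
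\begin{equation}\label{eq:sur}
2R_N=\sum_{i\text{ signal}}\lambda_i\eta_{0,i}^2(1-\la q,\varphi_{\kappa_i}\ra)^2+(1+\cO(\ell N^{-0.1}))\,\tau^2\|q\|^2 .
\end{equation}

\paragraph{The first bound in part (a).} Let $\varrho=N^{1/(20m)}$. We may assume $\varrho\ge200$, which implies $m\le\log N$. For $0\le j\le m$, let $\kappa_j=N^{-0.8}\varrho^{-j}$. For $0\le l\le m$, instance $l$ has signal directions $\kappa_0,\dots,\kappa_l$, each with $\eta_{0,j}^2=1/(m+1)$.

We first bound $R_N^*$. Let $B_j(z)=(z-a_j)/(1-a_jz)$, and define an infinite sequence $q$ by
\[
\sum_{s\ge1}q_sz^{s-1}=\frac{1-\prod_{j\le l}B_j(z)}{1-z}=\sum_{j\le l}\frac{1+a_j}{1-a_jz}\prod_{i<j}B_i(z).
\]
It satisfies $\kappa_j\sum_sq_sa_j^{s-1}=1$ for $j\le l$. Since $|B_i|=1$ on the unit circle, Parseval's identity gives $\|q\|\le\sum_{j\le l}\sqrt{2/\kappa_j}\le\sqrt{8/\kappa_l}$. Truncation at $s=N$ changes each interpolation condition by $\cO(Ne^{-N^{0.1}})$. Thus $2R_N^*\le9\tau^2/\kappa_l$ on instance $l$.

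Suppose that $R_N^V\le(\varrho/200)R_N^*$ on all $m+1$ instances, and let $q^{(l)}\in V$ be the minimizers. Signal eigenvalues are at least $N^{-0.5}$, so \eqref{eq:sur} gives
\[
\|q^{(l)}\|^2\le\frac{\varrho}{20\kappa_l},\qquad(1-\la q^{(l)},\varphi_{\kappa_j}\ra)^2\le(m+1)N^{-0.05}\quad(j\le l).
\]
Since $\|\varphi_\kappa\|^2\le\kappa$, we also have
\[
\sum_{j>l}|\la q^{(l)},\varphi_{\kappa_j}\ra|\le\frac1{\sqrt{20}}\sum_{k\ge0}\varrho^{-k/2}<\frac14.
\]
Hence the matrix $(\la q^{(l)},\varphi_{\kappa_j}\ra)_{l,j}$ is within $1/4+o(1)$ of the lower triangular matrix of ones, in the maximum row-sum norm. The inverse of the latter matrix has norm at most $2$, so the former is invertible. This forces $\dim V\ge m+1$, a contradiction.

\paragraph{The second bound in part (a).} Take one signal direction $\kappa$ with initial error $1$ and eigenvalue $\lambda=\kappa/\delta$. Let $\beta_\kappa$ be the angle between $\varphi_\kappa$ and $V$, and note that $E:=\lambda\|\varphi_\kappa\|^2/\tau^2\ge1$. Without the error term, the minimum of \eqref{eq:sur} is $\lambda/(1+E\cos^2\beta_\kappa)$ over $V$ and $\lambda/(1+E)$ over $\RR^N$. Consequently,
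\begin{equation}\label{eq:angle}
R_N^V/R_N^*\ge1+\tfrac12\sin^2\beta_\kappa-\cO(N^{-0.1}).
\end{equation}
Let $\Delta=\log N/(40m)$. For $1\le j\le2m$, define $\kappa_j$ by $\kappa_j/(2-\kappa_j)=x_j:=N^{-0.9}e^{j\Delta}$. These values lie in the allowed range. The normalized infinite sequences $(a_j^{s-1})_{s\ge1}$ have Gram matrix $(2\sqrt{x_jx_l}/(x_j+x_l))_{j,l}$. By Cauchy's formula, its determinant is
\[
\prod_{j<l}\tanh^2\frac{(l-j)\Delta}2\ge\exp\Big(-\frac{4m}\Delta\int_0^\infty\log\coth\frac x2\,dx\Big)=e^{-m\pi^2/\Delta}.
\]
Let $r$ be the largest distance of these unit vectors from $V$, padded with zeros. By the Eckart--Young theorem, the $m$ smallest eigenvalues of the Gram matrix sum to at most $2mr^2$. The other $m$ sum to at most $2m$. By the AM--GM inequality, the determinant is at most $(4r^2)^m$. Thus $r^2\ge\frac14e^{-\pi^2/\Delta}\ge\frac14e^{-400m/\log N}$. Truncating the sequences at $N$ changes the squared sines by $\cO(e^{-N^{0.1}})$, so \eqref{eq:angle} gives the claim.

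\paragraph{Part (b).} Let $\Hb=\mathrm{diag}(1,1,2)$ and $\Gb=\mathrm{diag}(1,0,0)$. Let $\Hb^{-1/2}\xb$ equal $(\sqrt2s_1,s_2,s_2)$ or $(0,s_2,-s_2)$ with equal probability, where $s_1,s_2$ are independent random signs. This vector is isotropic with squared norm at most $4$, so we may take $\psi=4$. For $t_0\in\{1,\dots,N\}$, initialize
\[
\Hb^{1/2}\bmeta_0=(1,\ Sa_2^{-t_0},\ -Sa_3^{-t_0}).
\]
Then $\chi,\Gamma=\Theta(S^2)$. Writing $\mathbf f_t=\Hb^{1/2}\bmeta_t$, a direct computation gives
\[
v_{t+1,1}=1+\EE f_{t,1}^2+\EE(f_{t,2}+f_{t,3})^2 .
\]
By Lemma~\ref{lem:risk}, $\EE\|\mathbf f_t-\EE\mathbf f_t\|^2=\cO(N\delta^2S^2)=\cO(1)$. Also $|\EE f_{t,1}|\le1$ and
\[
|\EE(f_{t,2}+f_{t,3})|=S|a_2^{t-t_0}-a_3^{t-t_0}|=\Theta(S|t-t_0|/N).
\]
Hence $v_{s,1}=\Theta(1+S^2(s-t_0)^2/N^2)$.

Use the coordinates $q_s=\delta K_s(a_1)$, which do not depend on $t_0$. By \eqref{eq:coord},
\[
2R_N=\Big(1-\sum_sq_s\Big)^2+\sum_sv_{s,1}q_s^2.
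\]
Taking $q$ uniform on $\{s:|s-t_0|\le N/S\}$ shows that $R_N^*=\cO(S/N)$. If $R_N^V\le2R_N^*$, then some $q\in V$ has $\sum_sq_s\ge1/2$ and $\sum_sv_{s,1}q_s^2=\cO(S/N)$.

Let $I=\{s:|s-t_0|\le C_1N/S\}$. Since $\sum_{s\notin I}1/v_{s,1}=\cO(N/(C_1S))$, the Cauchy--Schwarz inequality gives $\sum_{s\in I}q_s\ge1/4$ for a large enough constant $C_1$. As $\|q\|^2|I|=\cO(1)$, the normalized indicator of $I$ has a projection onto $V$ of squared length $\Omega(1)$. There are $\Omega(S)$ choices of $t_0$ with disjoint sets $I$. The corresponding squared lengths sum to at most $\dim V$, so $m=\Omega(S)$.\qed

\subsection{Proof of the Remaining Results}\label{app:rest}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Formula \eqref{eq:coord} now holds with $v_{s,i}=\sigma^2$. The optimality conditions are
\[
\sum_i\lambda_i^2\sum_{s\le t}(K_s(a_i)-c_i)a_i^{t-s}=0,\qquad1\le t\le N,
\]
for some constants $c_i$. Let $f(z)=\sum_{t=1}^Np_tz^t$. Multiplying by $z^t$ and summing gives, for some constants $c_i'$,
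\[
\underbrace{\sum_i\frac{\lambda_i^2}{(z-a_i)(z^{-1}-a_i)}}_{S(z)}f(z)
=\underbrace{\sum_i\frac{\lambda_i^2}{z^{-1}-a_i}\Big(\frac{f(a_i)}{z-a_i}+\frac{c_i}{1-z}\Big)}_{\Phi(z)}
+z^N\sum_i\frac{\lambda_i^2}{z^{-1}-a_i}\Big(c_i'-\frac{c_i}{1-z}\Big).
\]
The function $S$ has a simple zero at $0$, and both sums on the right vanish there. So $p_1,\dots,p_{N-1}$ are Taylor coefficients of $\Phi/S$.

In the variable $x=2-z-1/z$, we have $S=\sum_i\lambda_i^2/((1-a_i)^2+a_ix)$. This function has $d'$ simple negative poles with positive residues, and hence $d'-1$ simple negative zeros. Each zero gives a pair $z=\alpha_j^{\pm1}$ with $\alpha_j\in(0,1)$. The poles of $\Phi$ at $a_i^{\pm1}$ are canceled by those of $S$, and $\Phi/S$ is bounded at infinity. Its only possible poles are thus simple poles at $1$ and $\alpha_j^{\pm1}$. Partial fractions give the claimed form of $p_1,\dots,p_{N-1}$, and the coefficient of $\wb_N$ accounts for $p_N$.
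\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Condition on the trajectory. The vectors \eqref{eq:comb} form an affine space of dimension $m'\le m$. Let $\wb^\circ$ be the $\Hb$-orthogonal projection of $\wb_*$ onto it, and let $\Delta=\|\wb^\circ-\wb_*\|_\Hb^2$. By Gaussianity, $\la\wb_*-\wb^\circ,\xb\ra$ is independent of the $m'$ regression features. Given these features, the residual $y-\la\wb^\circ,\xb\ra$ has mean zero and variance $\sigma^2+\Delta$. The mean of the inverse Wishart distribution then gives
\[
\EE\big[\|\widehat\wb-\wb_*\|_\Hb^2\,\big|\,\wb_1,\dots,\wb_N\big]=\Delta+\frac{(\sigma^2+\Delta)m'}{N'-m'-1}.
\]
The first claim follows because $\EE\Delta\le2R_N^{\rm bank}$.

For the second claim, let $x=\kappa_i\sum_sK_s(a_i)$. By Cauchy--Schwarz, the right side of \eqref{eq:coord} is at least
\[
\lambda_i\eta_{0,i}^2(1-x)^2+\sigma^2x^2/N\ge\tfrac12\min\{\lambda_i\eta_{0,i}^2,\sigma^2/N\}.
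\]
Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Mini-batching divides $\sigma^2$ and $\cV$ by $B$ in \eqref{eq:cov}. It replaces $\cB\Zb$ by the convex combination $B^{-1}\cB\Zb+(1-B^{-1})\Ab\Zb\Ab$, which still satisfies \eqref{eq:B} below. With $v=\chi\sigma^2/B$, the formula for $Q$ and the bound on $\Ub_t$ in Lemma~\ref{lem:risk} therefore hold with the same proofs, as does Lemma~\ref{lem:noise}. The only other change is that $\|\eb\|\le\sqrt B$. This multiplies the total variation in Lemma~\ref{lem:reg} by at most $\sqrt B$, and it does the same to the bound $3N^2\varepsilon_0$ in the proof of Theorem~\ref{thm:upper}. Increasing $n$ by $\cO(\log B)$ absorbs both factors.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Risk and Noise Covariance}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Unrolling the recursion gives $\bmeta_t-\bmeta_0=\delta\sum_{s=1}^t\Ab^{t-s}(\bzeta_s-\Hb\bmeta_0)$. Therefore
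\[
\Gb^{1/2}(\owb_N(\Pb)-\wb_*)=\gb-\sum_s\Kb_s\eb+v^{-1/2}\sum_s\Kb_s\Hb^{-1/2}\bzeta_s.
\]
The formula for $Q$ follows from \eqref{eq:cov} and the orthogonality of martingale differences.

Let $v_t=\sigma^2+\psi\tr(\Hb\Db_t)$, so that $\sigma^2\Ib\preceq\sigma^2\Ib+\cV\Db_t\preceq v_t\Ib$. The same orthogonality gives
\[
\tr(\Hb\Db_t)\le\|\bmeta_0\|_\Hb^2+\max_{s<t}v_s\sum_i\frac{\delta^2\lambda_i^2}{1-a_i^2}\le\|\bmeta_0\|_\Hb^2+\delta\tr(\Hb)\max_{s<t}v_s.
\]
By induction, $v_t\le(\sigma^2+\psi\|\bmeta_0\|_\Hb^2)/(1-\psi\delta\tr(\Hb))\le v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The operator $\cB$ is self-adjoint on symmetric matrices, and
\[
\la\Zb,\cB\Zb\ra=\|\Zb\|^2-2\delta\tr(\Hb\Zb^2)+\delta^2\EE(\xb^\top\Zb\xb)^2.
\]
Let $\cI$ be the identity operator. By \eqref{eq:mom} and Assumption~\ref{as:step},
\begin{equation}\label{eq:B}
\la\Zb,\cB\Zb\ra\ge\|\Zb\|^2/2,\qquad\la\Zb,(\cI-\cB)\Zb\ra\ge\delta\tr(\Hb\Zb^2).
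\end{equation}
So the distinct eigenvalues of $\cB$ are $e^{-b_k}$ with $0<b_1<b_2<\dots\le\log2$. Let $\Pi_k$ be the spectral projections, and let $\Db_\infty=\delta^2\sigma^2(\cI-\cB)^{-1}\Hb$. Since $\Db_t=\Db_\infty+\cB^t(\Db_0-\Db_\infty)$, the expansion holds with
\[
\Ub^{(0)}=(1-1/\chi)\Ib-\cV\Db_\infty/v,\qquad\Ub^{(k)}=-\cV\Pi_k(\Db_0-\Db_\infty)/v\quad(k\ge1).
\]
With $\Pi=\Pi_1+\dots+\Pi_l$, the $l$-th partial sum equals
\[
(1-1/\chi)\Ib-\big(\cV\Pi\Db_0+\cV(\cI-\Pi)\Db_\infty\big)/v.
\]
Since $\|\Pi\Db_0\|\le\|\bmeta_0\|^2$, inequality \eqref{eq:mom} gives $\|\cV\Pi\Db_0\|_{\rm op}\le\psi\tr(\Hb)\|\bmeta_0\|^2$. For $\Zb=(\cI-\Pi)\Db_\infty$, we have
\[
\delta\tr(\Hb\Zb^2)\le\la\Zb,(\cI-\cB)\Zb\ra=\delta^2\sigma^2\la\Zb,\Hb\ra\le\delta^2\sigma^2\sqrt{\tr(\Hb)\tr(\Hb\Zb^2)}.
\]
Hence \eqref{eq:mom} gives $\|\cV\Zb\|_{\rm op}\le\psi\delta\sigma^2\tr(\Hb)\le\sigma^2/4$. As $v\ge2\sigma^2$, the partial sum has norm at most $\Gamma$.
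\end{proof}

\subsection{Regularity of Nearly Optimal Weights}

We write each $z\in\CC\setminus[0,\infty)$ as $z=e^\omega$, with $\omega=u+i\theta$ in the strip $0<\theta<2\pi$. Define
\[
\vartheta=\min\{\theta,2\pi-\theta\},\qquad h=|u|/\vartheta.
\]
We abbreviate $z\Ib-\Ab$ to $z-\Ab$. On the complexification $\cX_\CC$ of $\cX$, let
\[
\cS_z\Yb=\cP[\Yb(z-\Ab)^{-1}(z^{-1}-\Ab)^{-1}].
\]

\begin{lemma}\label{lem:proj}
The operator $\cS_z$ is invertible on $\cX_\CC$. The operator on complex matrices
\[
\cN_z\Zb=\big(\cS_z^{-1}\cP[\Zb(z^{-1}-\Ab)^{-1}]\big)(z-\Ab)^{-1}
\]
is holomorphic in $z$ and satisfies $\|\cN_z\Zb\|\le e^{12h}\|\Zb\|$.
\end{lemma}

\begin{proof}
Let $\phi$ be a holomorphic function on $\CC\setminus[0,\infty)$ whose values avoid a closed ray starting at $0$. Then $\arg\phi(e^\omega)$ is harmonic in the strip, with values in an interval of length $2\pi$. By the Schwarz lemma for harmonic functions on a disc of radius $\vartheta$, its gradient has norm at most $4/\vartheta$. The Cauchy--Riemann equations then give
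\begin{equation}\label{eq:harnack}
e^{-4h}|\phi(e^{i\theta})|\le|\phi(z)|\le e^{4h}|\phi(e^{i\theta})|.
\end{equation}
This applies to $z-a_i$ and $z^{-1}-a_i$, which avoid $[0,\infty)$.

Fix a nonzero $\Yb\in\cX_\CC$, and let $c_i$ be the squared norm of its $i$-th column. Then
\[
\phi_\Yb(z):=\la\cS_z\Yb,\Yb\ra=\sum_i\frac{c_i}{(1-a_i)^2+a_i(2-z-z^{-1})}.
\]
Since $2-z-z^{-1}\notin(-\infty,0]$, the nonzero summands are either all positive or all in the same open half-plane above or below the real axis. So $\phi_\Yb$ avoids $(-\infty,0]$, and \eqref{eq:harnack} applies to it. On the unit circle, $\phi_\Yb(e^{i\theta})=r^2$, where $r=\|\Yb(e^{i\theta}-\Ab)^{-1}\|>0$. Thus $|\phi_\Yb(z)|\ge e^{-4h}r^2$. In particular $\cS_z$ is invertible, and $\cN_z$ is holomorphic.

Now suppose that $\cS_z\Yb=\cP[\Zb(z^{-1}-\Ab)^{-1}]$. By Cauchy--Schwarz and \eqref{eq:harnack},
\[
e^{-4h}r^2\le|\la\Zb(z^{-1}-\Ab)^{-1},\Yb\ra|\le e^{4h}r\|\Zb\|.
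\]
Therefore $\|\cN_z\Zb\|=\|\Yb(z-\Ab)^{-1}\|\le e^{4h}r\le e^{12h}\|\Zb\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\textbf{Step 1: a sequence approaching the optimum.}
Let $\la\cdot,\cdot\ra_0$ be the inner product of $\|\cdot\|_0$. Define an operator $\cT$ on $\cX^N$ and an element $\Xb^{(1)}$ by
\[
\la\cT\Xb,\Xb'\ra_0=\sum_s\la\Kb_s\Ub_{s-1},\Kb_s'\ra,\qquad
\la\Xb^{(1)},\Xb'\ra_0=\Big\la\gb,\sum_s\Kb_s'\eb\Big\ra\qquad(\Xb'\in\cX^N).
\]
By Lemma~\ref{lem:risk}, $\cT$ is self-adjoint with spectrum in $[0,1-1/\chi]$, and $\Xb^*=\Xb^{(1)}+\cT\Xb^*$. Set $\Xb^{(0)}=0$ and $\Xb^{(j+1)}=\Xb^{(1)}+\cT\Xb^{(j)}$. Then $\Xb^*-\Xb^{(j)}=\cT^j\Xb^*$. By \eqref{eq:gap},
\[
\|\cT\Xb^*\|_0\le\Big(\sum_s\|\Kb_s^*\|^2\Big)^{1/2}\le\sqrt{\chi Q^*}.
\]
Let $\mu=2\sqrt{\chi Q^*}$ and $\rb_j=\gb-\sum_s\Kb_s^{(j)}\eb$. The triangle inequality gives
\begin{equation}\label{eq:weak}
\|\Kb_s^{(j)}\|\le\mu\quad(j\ge0),\qquad\|\rb_j\|\le\mu\quad(j\ge1).
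\end{equation}

Let $\sum_{j=0}^{J-1}c_jx^j$ be the Chebyshev polynomial of degree $J-1$ for the interval $[0,1-1/\chi]$, normalized to equal $1$ at $x=1$. On that interval it is bounded in absolute value by $2e^{-2(J-1)/\sqrt\chi}$. Its roots $x_l$ lie in the interval, so
\[
\sum_j|c_j|=\prod_l\frac{1+x_l}{1-x_l}\le(2\chi)^{J-1}.
\]
Set $\Xb^\sharp=\sum_jc_j\Xb^{(j+1)}$. Then $\Xb^*-\Xb^\sharp=(\sum_jc_j\cT^j)\cT\Xb^*$, which has norm at most $\sqrt{\epsilon Q^*}/2$ by the choice of $J$. It remains to prove \eqref{eq:rep} for each $\Xb^{(j)}$ with $j\le J$, with total variation at most $(C\Gamma)^JN^2\mu$.

\medskip\noindent\textbf{Step 2: a functional equation.}
Fix $j$ and let
\[
\Yb_s=\Kb_s^{(j+1)}-\Kb_s^{(j)}\Ub_{s-1}-\rb_{j+1}\eb^\top.
\]
By \eqref{eq:weak}, $\|\Yb_s\|\le3\mu$. The definition of $\Xb^{(j+1)}$ says that $\sum_s\la\Yb_s,\Kb_s'\ra=0$ for all $\Xb'\in\cX^N$. Equivalently, $\cP[\sum_{s\le t}\Yb_s\Ab^{t-s}]=0$ for $1\le t\le N$. Multiplying by $z^t$ and summing over $t$ gives
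\begin{equation}\label{eq:stat}
\cP\Big[\Big(\sum_{s=1}^N\Yb_sz^{s-1}-z^N\sum_{s=1}^N\Yb_s\Ab^{N+1-s}\Big)(z^{-1}-\Ab)^{-1}\Big]=0.
\end{equation}

We now regard all functions as functions of $\omega$, and define
\[
\kb_j(\omega)=\sum_{s=1}^N\Kb_s^{(j)}z^{s-1},\qquad
(\cU\Fb)(\omega)=\sum_k\Fb(\omega-b_k)\Ub^{(k)},\qquad
\boldsymbol\Theta=\Kb_1^{(j+1)}\Ab(z-\Ab)^{-1}.
\]
By Lemma~\ref{lem:noise},
\[
\sum_s\Yb_sz^{s-1}=\kb_{j+1}-\cU\kb_j-\frac{1-z^N}{1-z}\rb_{j+1}\eb^\top.
\]
Moreover, $\kb_{j+1}+\boldsymbol\Theta=(\sum_t\Xb_t^{(j+1)}z^t)(z-\Ab)^{-1}$, and $\cN_z$ fixes every element of $\cX_\CC(z-\Ab)^{-1}$. Hence \eqref{eq:stat} implies
\begin{equation}\label{eq:func}
\kb_{j+1}=\cN_z\cU\kb_j+\boldsymbol\Phi_j+z^N\boldsymbol\Psi_j,
\end{equation}
where
\[
\boldsymbol\Phi_j=\cN_z\Big[\boldsymbol\Theta+\frac{\rb_{j+1}\eb^\top}{1-z}\Big]-\boldsymbol\Theta,\qquad
\boldsymbol\Psi_j=\cN_z\Big[\sum_s\Yb_s\Ab^{N+1-s}-\frac{\rb_{j+1}\eb^\top}{1-z}\Big].
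\]
Every $a\in[3/4,1]$ is at distance at least $\vartheta/5$ from the ray through $z$. So Lemma~\ref{lem:proj} and \eqref{eq:weak} give
\begin{equation}\label{eq:source}
\|\boldsymbol\Phi_j\|,\ \|\boldsymbol\Psi_j\|\le15N\mu e^{12h}\qquad\text{for }\vartheta\ge1/N.
\end{equation}
Define holomorphic functions on the strip by $\Fb_0=\hF_0=0$ and
\begin{equation}\label{eq:split}
\Fb_{j+1}=\cN_z\cU\Fb_j+\boldsymbol\Phi_j,\qquad\hF_{j+1}=z^{-N}\cN_z\cU(z^N\hF_j)+\boldsymbol\Psi_j.
\end{equation}
By \eqref{eq:func}, $\kb_j=\Fb_j+z^N\hF_j$ for all $j$.

\medskip\noindent\textbf{Step 3: bounds off the unit circle.}
For $0\le j\le J$, set
\[
M_j=15N^2\mu(40\Gamma)^j,\qquad\ell_j=2J+14j,\qquad\rho_j=\frac{32J}N\Big(1-\frac1{2J}\Big)^{-j}.
\]
Then $\ell_j\le16J$ and $\rho_j\le\rho$. We claim that
\begin{equation}\label{eq:ind}
\|\Fb_j(\omega)\|,\ \|\hF_j(\omega)\|\le M_je^{\ell_jh}\qquad\text{whenever }\vartheta\ge\rho_j.
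\end{equation}
This is clear for $j=0$. Assume it for some $j<J$, fix $\theta$ with $\vartheta\ge\rho_{j+1}$, and write $\ell=\ell_j+2$. Note that $\ell/\vartheta\le N/2$.

The disc of radius $\vartheta/\ell_j$ around $\omega$ lies in the region of \eqref{eq:ind}. On this disc, the exponent in \eqref{eq:ind} is at most $(\ell_jh+1)\ell_j/(\ell_j-1)\le\ell h+2$. Cauchy's estimate therefore gives, for all real $u$,
\begin{equation}\label{eq:der}
\|\Fb_j'(\omega)\|,\ \|\hF_j'(\omega)\|\le8(\ell/\vartheta)M_je^{\ell h}.
\end{equation}
Also, by Abel summation and Lemma~\ref{lem:noise}, every holomorphic $\Fb$ satisfies
\begin{equation}\label{eq:abel}
\|(\cU\Fb)(\omega)\|\le\Gamma\Big(\|\Fb(\omega)\|+2\int_0^1\|\Fb'(\omega-b)\|\,db\Big).
\end{equation}

We first treat $\mathbf E(\omega)=e^{N\omega}\hF_j(\omega)$. By \eqref{eq:ind} and \eqref{eq:der}, $\|\mathbf E'(\omega)\|\le5NM_je^{Nu+\ell h}$. Replacing $\omega$ by $\omega-b$ with $b\ge0$ decreases the exponent by at least $Nb/2$. Thus
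\begin{equation}\label{eq:E}
\int_0^\infty\|\mathbf E'(\omega-b)\|\,db\le10M_je^{Nu+\ell h}.
\end{equation}
Inserting \eqref{eq:source}, \eqref{eq:abel}, \eqref{eq:E} and Lemma~\ref{lem:proj} into \eqref{eq:split} gives
\begin{equation}\label{eq:hatF}
\|\hF_{j+1}(\omega)\|\le(21\Gamma M_j+M_0)e^{\ell_{j+1}h}.
\end{equation}

We next treat $\Fb_{j+1}$ for $u\ge0$. By \eqref{eq:der},
\[
\int_0^u\|\Fb_j'(\omega-b)\|\,db\le8M_je^{\ell h}.
\]
For $b>u$, the point $\omega-b$ has negative real part. There we use $\Fb_j=\kb_j-\mathbf E$, together with the bound $\|\kb_j'\|\le N^2\mu$ from \eqref{eq:weak}. If $u<1$, applying \eqref{eq:E} at $i\theta$ gives
\[
\int_u^1\|\Fb_j'(\omega-b)\|\,db\le N^2\mu+10M_j\le11M_j.
\]
So \eqref{eq:abel} yields $\|\cU\Fb_j\|\le39\Gamma M_je^{\ell h}$, and
\[
\|\Fb_{j+1}(\omega)\|\le(39\Gamma M_j+M_0)e^{\ell_{j+1}h}\le M_{j+1}e^{\ell_{j+1}h}.
\]
Finally, for $u<0$ we have $\|\Fb_{j+1}\|\le\|\kb_{j+1}\|+\|\hF_{j+1}\|\le N\mu+\|\hF_{j+1}\|$, and \eqref{eq:hatF} gives the required bound. This proves \eqref{eq:ind}.

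\medskip\noindent\textbf{Step 4: deforming the contour.}
For $1\le s\le N+1$,
\[
\Kb_s^{(j)}=\frac1{2\pi}\int_{-\rho}^{2\pi-\rho}\kb_j(i\theta)e^{-i(s-1)\theta}\,d\theta.
\]
The part with $|\theta|\le\rho$ already has the form of the first integral in \eqref{eq:rep}, with total variation at most $N\mu$. On $[\rho,2\pi-\rho]$, substitute $\kb_j=\Fb_j+e^{N\omega}\hF_j$. Keeping the endpoints fixed, move the path of the first term to $\omega=(\vartheta-\rho)+i\theta$, and that of the second to $\omega=-(\vartheta-\rho)+i\theta$.

Modulo $2\pi i$, the first path lies in $\cC$ and the second lies in $-\cC$. The two terms therefore have the forms of the two integrals in \eqref{eq:rep}. On both paths, $h\le1$ and $|d\omega|=\sqrt2\,d\theta$. By \eqref{eq:ind}, the total variation is at most
\[
N\mu+2\sqrt2\,e^{16J}M_J\le(C\Gamma)^JN^2\mu,
\]
as required in Step 1.
\end{proof}

\subsection{Approximation by Fixed Rates}

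\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $\omega\in\cC$ have imaginary part $\theta$, and let $r=\max\{|\theta|,\rho\}$. Then $\omega+\rho=r+i\theta$. Since $[r/2,r]\subset[4/T,4)$, this interval contains at least $n$ of the numbers $\gamma_k$. Take the $n$ largest, and define
\[
z_0=e^{-\omega-\rho},\qquad z_k=e^{-\gamma_k-\rho},\qquad W(z)=\prod_k\frac{z-z_k}{1-z_kz}.
\]
For every integer $t\ge0$, the residue theorem gives
\begin{equation}\label{eq:res}
z_0^t-\sum_kc_kz_k^t=\frac1{2\pi i}\oint_{|z|=1}\frac{W(z_0)\,z^t}{W(z)(z-z_0)}\,dz,\qquad c_k=\frac{W(z_0)}{W'(z_k)(z_0-z_k)}.
\end{equation}
The coefficients extend continuously to the case in which $z_0$ is a node. We set the other $c_k$ to zero. Only finitely many sets of nodes occur as $\omega$ varies, so the $c_k$ are bounded and measurable.

Let $x=\gamma_k+\rho\in[r/2,2r]$. Apply the Schwarz--Pick lemma to the map $\omega\mapsto e^{-\omega}$ from the right half-plane to the unit disc. Since $|\theta|\le r$, it gives
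\[
\Big|\frac{z_0-z_k}{1-z_kz_0}\Big|^2\le\frac{(r-x)^2+\theta^2}{(r+x)^2+\theta^2}\le\frac{(r-x)^2+r^2}{(r+x)^2+r^2}\le\frac49 .
\]
Thus $|W(z_0)|\le(2/3)^n$, while $|W|=1$ on the unit circle. The right side of \eqref{eq:res} therefore has modulus at most $(2/3)^n/(1-e^{-\rho})\le N(2/3)^n$. Multiplying by $e^{\rho t}\le e^{64J}$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Beckermann and Townsend(2017)]{beckermann} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.
\bibitem[Beylkin and Monz\'on(2005)]{beylkin} G.~Beylkin and L.~Monz\'on. On approximation of functions by exponential sums. \emph{Appl. Comput. Harmon. Anal.}, 19, 2005.
\bibitem[Block and Zhang(2025)]{block} A.~Block and C.~Zhang. EMA without the lag: Bias-corrected iterate averaging schemes. arXiv:2508.00180, 2025.
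\bibitem[D\'efossez and Bach(2015)]{defossez} A.~D\'efossez and F.~Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS}, 2015.
\bibitem[Dvijotham et~al.(2024)]{dvijotham} K.~Dvijotham, H.~B. McMahan, K.~Pillutla, T.~Steinke and A.~Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. \emph{FOCS}, 2024.
\bibitem[Jain et~al.(2018)]{jain} P.~Jain, S.~Kakade, R.~Kidambi, P.~Netrapalli and A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. \emph{JMLR}, 18, 2018.
\bibitem[Karras et~al.(2024)]{karras} T.~Karras, M.~Aittala, J.~Lehtinen, J.~Hellsten, T.~Aila and S.~Laine. Analyzing and improving the training dynamics of diffusion models. \emph{CVPR}, 2024.
\bibitem[Le~Roux(2019)]{leroux} N.~Le~Roux. Anytime tail averaging. arXiv:1902.05083, 2019.
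\bibitem[Li and Gu(2025)]{ligu} X.~Li and Q.~Gu. Understanding SGD with exponential moving average: A case study in linear regression. arXiv:2502.14123, 2025.
\bibitem[Liu et~al.(2024)]{liu} E.~Liu et~al. Linear combination of saved checkpoints makes consistency and diffusion models better. arXiv:2404.02241, 2024.
\bibitem[Meterez et~al.(2026)]{meterez} A.~Meterez, P.~A. Nair, D.~Morwani, C.~Pehlevan and S.~Kakade. Anytime pretraining: Horizon-free learning-rate schedules with weight averaging. arXiv:2602.03702, 2026.
\bibitem[Neu and Rosasco(2018)]{neu} G.~Neu and L.~Rosasco. Iterate averaging as regularization for stochastic gradient descent. \emph{COLT}, 2018.
\bibitem[Polyak and Juditsky(1992)]{polyak} B.~Polyak and A.~Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30, 1992.
\bibitem[Ruppert(1988)]{ruppert} D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.
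\bibitem[Scieur et~al.(2016)]{scieur} D.~Scieur, A.~d'Aspremont and F.~Bach. Regularized nonlinear acceleration. arXiv:1606.04133, 2016.
\bibitem[Shen and Li(2026)]{shen} J.~Shen and X.~Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.
\bibitem[Walsh(1935)]{walsh} J.~L. Walsh. \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. AMS, 1935.
\bibitem[Yarotsky(2025)]{yarotsky} D.~Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
\bibitem[Zadeh and Ragazzini(1950)]{zadeh} L.~Zadeh and J.~Ragazzini. An extension of Wiener's theory of prediction. \emph{J. Appl. Phys.}, 21, 1950.
\bibitem[Zhao et~al.(2026)]{zhao} Q.~Zhao, X.~Li and Q.~Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.
\bibitem[Zou et~al.(2021)]{zou} D.~Zou, J.~Wu, V.~Braverman, Q.~Gu and S.~Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{COLT}, 2021.
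\end{thebibliography}

\end{document}
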